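# Discovering Near-Optimal Nested Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph seldom offers one obvious community around a given set of vertices. Tatti and Gionis therefore proposed to search for $k$ nested communities whose layers become sparser outwards and whose edge weights vary as little as possible within each layer. Their algorithm segments a heuristic order of the vertices, and it comes with no bound on the resulting score.

We give a deterministic polynomial-time approximation scheme for this problem. It allows arbitrary weights and source sets, and $k$ is a part of the input. We also prove that the problem is strongly NP-hard already for two communities, and that it has no fully polynomial scheme unless P = NP. Along the way we show that the heuristic order can lose a factor linear in the number of vertices, and we construct one order that loses a factor of at most $5+\epsilon$ for all $k$ simultaneously.

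## 1 Introduction

When we look for the community of a vertex, we have to trade size against density, and the data rarely tells us where to stop. Tatti and Gionis [17] avoid the choice by reporting a whole sequence of communities, growing from a source set to the full graph. Each step adds a layer of vertex pairs. The layers must decrease in density, and the score to be minimized is the squared deviation of the weights from the densities of their layers.

For a fixed order of the vertices, the best sequence can be found in polynomial time [17], so the difficulty lies in the order. Tatti and Gionis show that two natural subproblems for building an order are NP-hard, and they resort to repeatedly deleting a vertex of the smallest degree. Their guarantees for this order (Propositions 5 and 6 in [17]) compare the densities of certain subsets, up to a factor of 2 and, under an extra assumption with a parameter $\alpha$, up to a factor of $(1+\alpha)^2$. These results do not bound the score, and they leave the complexity of the problem itself open.

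We prove a guarantee on the score: for every fixed $\epsilon>0$, a sequence within a factor of $1+\epsilon$ of the optimum can be found in polynomial time, for any number of communities. We also show that the exact problem is strongly NP-hard.

Our approach replaces the prefixes of a single order with a larger family of candidate communities. We first compute a constant-factor solution and give each vertex a radius, which measures how badly that solution explains its edges. Vertices that are far apart compared to their radii can keep their relative order. Vertices that are close and have equal radii form a class, and each class needs to be split in only a constant number of ways. The boundary of a community then meets $O(\log n)$ classes, where $n$ is the number of vertices. Hence polynomially many candidates suffice, and a dynamic program selects the best chain among them.

Section 2 fixes the notation, and Section 3 states the problem and the main results. Section 4 contains the algorithm and all proofs. We discuss earlier work in Section 5 and close with remarks in Section 6.

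## 2 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices and rational weights of any sign. As in [17], we treat a missing edge as a pair of weight 0. Accordingly, $E(X)$ denotes the set of *all* pairs of distinct vertices of $X\subseteq V$. The weight, density and score of a non-empty set $F$ of pairs are

$$w(F)=\sum_{e\in F}w(e),\qquad d(F)=\frac{w(F)}{|F|},\qquad q(F)=\sum_{e\in F}(w(e)-d(F))^2 .$$

For every real $t$,

$$\sum_{e\in F}(w(e)-t)^2=q(F)+|F|\,(t-d(F))^2. \tag{1}$$

We write $a\wedge b=\min(a,b)$. Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $N_v$ is row $v$ of a matrix $N$. Constants hidden by $O(\cdot)$ are absolute. Running times omit a factor polynomial in the length of the input.

## 3 Nested Communities

Fix a source set $\emptyset\ne S\subsetneq V$. An empty source can be handled by trying every singleton. The *layers* of a sequence $S=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_l=V$ are the sets $E_i=E(V_i)\setminus E(V_{i-1})$. The sequence is *feasible* if $d(E_1)>\dots>d(E_l)$.

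**Problem 1.** Given $G$, $S$ and $k$, find a feasible sequence with at most $k$ layers that minimizes the score $\sum_i q(E_i)$.

We denote the optimal score by $\mathit{opt}_k$.

Two conventions need a comment. First, the constraint is written in [17] as $d(V_i)<d(V_{i-1})$, but the algorithm and the proofs there apply it to the layers, and so do we. For a single source vertex, our constraint also makes the densities $d(E(V_i))$ decrease. Second, we allow fewer than $k$ layers, which can only lower the optimum. Proposition 1 below shows that neither convention can be dropped.

Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm that, given $G$, $S$, $k$ and $0<\epsilon\le1$, finds a feasible sequence with at most $k$ layers and score at most $(1+\epsilon)\,\mathit{opt}_k$. Its running time is $n^{\mathrm{poly}(1/\epsilon)}$, with an exponent that does not depend on $k$, $S$ or the weights.*

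The next proposition limits what more can be expected. We postpone its proof to Section 4.6.

**Proposition 1.** *The following hold even for non-negative integer weights of polynomial size.*

1. *For every $k\ge2$ and $|S|=1$, Problem 1 is NP-hard, and it has no fully polynomial approximation scheme unless P = NP.*
2. *Deciding whether there is a feasible sequence with exactly two layers is NP-hard.*
3. *If the constraint is replaced by $d(E(V_1))>\dots>d(E(V_l))$, then for every $\alpha>0$ it is NP-hard to approximate the optimum within $n^{1-\alpha}$, even for $k=|S|=2$.*

## 4 An Approximation Scheme for Nested Communities

We first restate Problem 1 as fitting a matrix and obtain a constant-factor solution. We then prove two structural results about near-optimal solutions, which together yield the algorithm. The hardness proofs come last.

### 4.1 Nested Communities and Vertex Labelings

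Let $U=V\setminus S$ and fix $s_0\in S$. Let $T$ consist of one copy of $s_0$ and two copies of every other source vertex. Define a matrix $W$ with rows $U$ and columns $U\cup T$ by

$$W_{uc}=w(uc)\ \text{ for } c\ne u,\qquad W_{uu}=w(us_0).$$

Every pair not inside $S$ occurs in $W$ exactly twice.

A *labeling* is a vector $x\in\mathbb R^U$, always extended by $x_c=+\infty$ for $c\in T$. Define

$$M(x)_{uc}=x_u\wedge x_c,\qquad \Phi(x)=\|W-M(x)\|^2 .$$

Both $W$ and $M(x)$ are symmetric on $U\times U$.

Let $\lambda_1>\dots>\lambda_l$ be the values of $x$ on $U$. The *level sets* of $x$ are the sets $\{v\in U: x_v\ge\lambda_i\}$. Adding $S$ to each of them gives a sequence of communities, and its layers satisfy

$$\Phi(x)=2\sum_{i=1}^l\sum_{e\in E_i}(w(e)-\lambda_i)^2. \tag{2}$$

We call $x$ *fitted* if $\lambda_i=d(E_i)$ for all $i$. Fitted labelings correspond exactly to feasible sequences, and for them $\Phi$ is twice the score.

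**Lemma 1.** *Given a labeling $x$, we can compute in polynomial time a fitted labeling $x'$ with $\Phi(x')\le\Phi(x)$, all of whose level sets are level sets of $x$.*

*Proof.* Keep the layers fixed and minimize (2) over $\lambda_1\ge\dots\ge\lambda_l$. This is isotonic regression, which the PAV algorithm solves [2]. Each distinct value of the resulting labeling can be moved slightly in either direction. By (1), it therefore equals the density of its layer. ∎

To compare labelings we use a distance between labels. Define

$$r_x(t)=(t\wedge x_c)_{c\in U\cup T},\qquad D_x(a,b)=\|r_x(a)-r_x(b)\| .$$

Row $v$ of $M(x)$ is $r_x(x_v)$, and $D_x$ satisfies the triangle inequality.

**Lemma 2.** *Let $x$ and $y$ be labelings, and let $N=M(x)-M(y)$.*

- *(a) If $a\le t\le b$, then $D_x(a,t)^2+D_x(t,b)^2\le D_x(a,b)^2$.*
- *(b) If $y\le x$, then $D_y\le D_x$ and $\|N\|^2\le2\sum_{v\in U}D_x(x_v,y_v)^2$.*
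- *(c) If $x_u\ge x_v$ and $y_u\le y_v$, then both $D_x(x_u,x_v)$ and $D_y(y_u,y_v)$ are at most $\|N_u\|+\|N_v\|$. Moreover, exchanging $x_u$ with $x_v$ does not increase $\|N\|$.*
- *(d) $\sum_{v\in U}D_y(x_v,y_v)^2\le4\|N\|^2$.*

*Proof.* (a) The vectors $r_x(t)-r_x(a)$ and $r_x(b)-r_x(t)$ are non-negative, so their inner product is non-negative.

(b) For $a\le b$, the difference $b\wedge t-a\wedge t$ is non-negative and non-decreasing in $t$. This gives $D_y\le D_x$. Since $y_u\wedge y_c$ equals $y_u\wedge x_c$ or $x_u\wedge y_c$,

$$N_{uc}^2\le(x_u\wedge x_c-y_u\wedge x_c)^2+(x_u\wedge x_c-x_u\wedge y_c)^2 .$$

Each of the two terms sums to at most $\sum_vD_x(x_v,y_v)^2$.

(c) The first claim holds because

$$N_u-N_v=[r_x(x_u)-r_x(x_v)]+[r_y(y_v)-r_y(y_u)]$$

is a sum of two non-negative vectors. The exchange preserves $\|M(x)\|$. It changes $\langle M(x),M(y)\rangle$ by $(x_u-x_v)(y_v-y_u)$ plus, for each column $c\ne u,v$, one or two copies of

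$$(x_u\wedge x_c-x_v\wedge x_c)(y_v\wedge y_c-y_u\wedge y_c).$$

All these terms are non-negative.

(d) Let $\Delta_u=x_u-y_u$ and $\mu_{uc}=|\Delta_u|\wedge|\Delta_c|$ for $u,c\in U$. Write $N=A+B$, where

$$A_{uc}=x_u\wedge y_c-y_u\wedge y_c,\qquad B_{uc}=x_u\wedge x_c-x_u\wedge y_c .$$

We must show that $\|A\|\le2\|N\|$. The entry $A_{uc}$ lies between $0$ and $\Delta_u$. The entry $B_{uc}$ lies between $0$ and $\Delta_c$ for $c\in U$, and vanishes for $c\in T$. Hence $|A_{uc}|\le|N_{uc}|+\mu_{uc}$ if $\Delta_u\Delta_c<0$, and $|A_{uc}|\le|N_{uc}|$ for all other entries. Next,

$$\sum_{\Delta_u\Delta_c>0}\mu_{uc}^2-\sum_{\Delta_u\Delta_c<0}\mu_{uc}^2=\int_0^\infty\Big(\sum_{u:\,\Delta_u^2>t}\operatorname{sgn}\Delta_u\Big)^2dt\ \ge\ 0,$$

where the sums on the left run over $(u,c)\in U\times U$. If $\Delta_u\Delta_c>0$, then both labels move in the same direction, so $\mu_{uc}\le|N_{uc}|$. Thus $\sum_{\Delta_u\Delta_c<0}\mu_{uc}^2\le\|N\|^2$, and the triangle inequality finishes the proof. ∎

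### 4.2 Discovering a Good Order

The algorithm SortVertices of [17] repeatedly removes a non-source vertex of the smallest weighted degree, and it lists the vertices in the reverse order of removal. A sequence *respects* an order if its communities are prefixes of the order. We first observe that this order cannot serve as our starting point.

**Proposition 2.** *For every $n\ge5$ there is an instance on which every sequence respecting the order of SortVertices has a score of at least $\frac{n-4}{2}\,\mathit{opt}_2$, and $\mathit{opt}_2>0$.*

*Proof.* Take a clique with unit weights on $n-1$ vertices, one of which is the source $s$. Attach a new vertex $u$ to $s$ by an edge of weight $n-3$. SortVertices removes $u$ first. Hence the last layer contains the weights $n-3$ and $0$, and its score is at least $(n-3)^2/2$.

The sequence $\{s\},\{s,u\},V$ is feasible, and (1) with $t=1$ bounds its score by $n-2$. The optimum is positive because there are three distinct weights. Finally, $(n-3)^2\ge(n-4)(n-2)$. ∎

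Instead, we start from an approximate solution with no limit on the number of layers.

**Lemma 3.** *We can compute in polynomial time a fitted labeling $z$ such that $\Phi(z)\le4\Phi(x)$ for every labeling $x$.*

*Proof.* Let $\theta_0<\dots<\theta_p$ be the distinct entries of $W$. By Lemma 1, $\Phi$ has a fitted minimizer. Round each of its values $\lambda_i$ to the nearest $\theta_j$, with ties rounded down. This map is non-decreasing, so it commutes with $\wedge$. It moves $\lambda_i$ by at most $|\lambda_i-w(e)|$ for every $e\in E_i$, so by (1) it at most doubles $\Phi$. It remains to find a 2-approximation among the labelings with values in $\{\theta_0,\dots,\theta_p\}$.

Encode such a labeling by the indicators $\xi_{ui}$ of $x_u\ge\theta_i$, for $1\le i\le p$, and set $\xi_{ci}=1$ for $c\in T$. Let $\gamma_{ij}=|(\theta_j-\theta_i)^2-(\theta_j-\theta_{i-1})^2|$. If $W_{uc}=\theta_j$, then by telescoping

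$$(W_{uc}-x_u\wedge x_c)^2=\sum_{i\le j}\gamma_{ij}\,(1-\xi_{ui}\wedge\xi_{ci})+\sum_{i>j}\gamma_{ij}\max(0,\xi_{ui}+\xi_{ci}-1).$$

The right-hand side is convex and piecewise linear in $\xi$. Minimizing its sum over all entries, subject to $1\ge\xi_{u1}\ge\dots\ge\xi_{up}\ge0$, is therefore a linear program.

Take an optimal solution and draw $t$ uniformly from $(1/2,1]$. Round the variables that are at least $t$ to 1, and the others to 0. The result encodes a labeling. With $\mu=\xi_{ui}\wedge\xi_{ci}$, a term of the first sum is paid with probability at most $2(1-\mu)$. A term of the second sum is paid with probability $\max(0,2\mu-1)\le\max(0,\xi_{ui}+\xi_{ci}-1)$. So the expected cost is at most twice the optimum of the program. We try the polynomially many distinct roundings and apply Lemma 1 to the best. ∎

**Proposition 3.** *Let $z$ be fitted, with $\Phi(z)\le\kappa\min_x\Phi(x)$. List $S$ first and then $U$ by decreasing $z_v$. For every $k$, some feasible sequence with at most $k$ layers respects this order and has a score of at most $(\kappa+(1+\sqrt\kappa)^2)\,\mathit{opt}_k$.*

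*Proof.* Let $x$ be the labeling of an optimal sequence. Obtain $y$ by rounding each $z_v$ to the nearest value of $x$, with ties rounded down. Every entry of $M(y)$ is then a value of $x$ nearest to the corresponding entry of $M(z)$. Therefore

$$\|M(y)-M(z)\|\le\|M(x)-M(z)\|\le\sqrt{\Phi(x)}+\sqrt{\Phi(z)} .$$

On each layer of $z$, the matrix $M(y)-M(z)$ is constant and $W-M(z)$ sums to zero. The two matrices are thus orthogonal, and

$$\Phi(y)\le\Phi(z)+\Big(\sqrt{\Phi(x)}+\sqrt{\Phi(z)}\Big)^2. \tag{3}$$

The labeling $y$ has at most $k$ level sets, and they are level sets of $z$. Now apply Lemma 1. ∎

So one linear program gives an order that is within a factor of 13 for every $k$. Once Theorem 1 is proved, applying it with $k=n$ improves this factor to $5+\epsilon$.

### 4.3 Distant Vertices Keep Their Order

From now on, $z$ is the labeling of Lemma 3 and $R=W-M(z)$. If $R=0$, then (3) shows that the level sets of $z$ contain an optimal solution. So assume that $R\ne0$. Let $\delta>0$ be smaller than a suitable absolute constant, with $1/\delta$ an integer.

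The *radius* $\rho_v$ of $v\in U$ is the smallest number $2^i$, $i\in\mathbb Z$, with $\rho_v^2\ge\|R_v\|^2+\|R\|^2/n$. Then

$$\sum_{v\in U}\rho_v^2\le8\|R\|^2\le32\,\Phi(x)\quad\text{for every labeling }x. \tag{4}$$

Since $\|R\|^2/n\le\rho_v^2\le8\|R\|^2$, there are $O(\log n)$ distinct radii.

The radii control the cost of relabeling a set $L\subseteq U$. Suppose that two matrices $N$ and $N'$ differ only in the rows and columns of $L$. By symmetry, the part of $R$ in these rows and columns has a squared norm of at most $2\sum_{v\in L}\rho_v^2$. Expanding the squares gives

$$\|R-N'\|^2-\|R-N\|^2\le\|N'\|^2-\|N\|^2+2\Big(2\sum_{v\in L}\rho_v^2\Big)^{1/2}\big(\|N\|+\|N'\|\big). \tag{5}$$

We say that $v$ *reaches* a number $t$ if $D_z(z_v,t)\le\rho_v/\delta^2$. By Lemma 2(a), the numbers reached by $v$ form an interval containing $z_v$. We write $u\prec v$ if $z_u<z_v$, $u$ does not reach $z_v$, and $v$ does not reach $z_u$. A labeling $x$ is *consistent* if $u\prec v$ implies $x_u\le x_v$.

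**Proposition 4.** *For every labeling $x$ there is a consistent labeling $x'$ that uses only values of $x$ and satisfies $\Phi(x')\le(1+O(\delta))\Phi(x)$.*

*Proof.* Let $N=M(x)-M(z)$ and $e_v=\|N_v\|$. Note that $\|N\|\le3\sqrt{\Phi(x)}$. Call $v$ an *anchor* if both $e_v$ and $D_z(x_v,z_v)$ are at most $\rho_v/\delta$. Let $L$ be the set of the other vertices of $U$. By Lemma 2(d),

$$\sum_{v\in L}\rho_v^2\le5\delta^2\|N\|^2. \tag{6}$$

We will relabel only $L$, first to agree with the anchors and then to agree internally.

*Agreeing with the anchors.* For a real $a$, let

$$\mathit{lo}(a)=\max\{x_v: v\text{ is an anchor},\ z_v<a,\ v\text{ does not reach }a\},$$
$$\mathit{hi}(a)=\min\{x_v: v\text{ is an anchor},\ z_v>a,\ v\text{ does not reach }a\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Both functions are non-decreasing. An anchor $v$ reaches $x_v$, so $\mathit{lo}(a)<a<\mathit{hi}(a)$.

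For $u\in L$, let $y_u$ be the point of $[\mathit{lo}(z_u),\mathit{hi}(z_u)]$ nearest to $x_u$. For an anchor $v$, let $y_v=x_v$. If $y_u\ne x_u$, then $y_u=x_{\hat u}$ for an anchor $\hat u$ that does not reach $z_u$. Here $z_{\hat u}>z_u$ if $u$ was lowered, and $z_{\hat u}<z_u$ if $u$ was raised. In both cases $x$ and $z$ order $u$ and $\hat u$ oppositely, so Lemma 2(c) gives

$$e_{\hat u}/\delta\le\rho_{\hat u}/\delta^2<D_z(z_u,z_{\hat u})\le e_u+e_{\hat u}.$$

Hence $e_{\hat u}\le2\delta e_u$.

Let $N'=M(y)-M(z)$. We claim that

$$(N'_{uc})^2\le N_{uc}^2+N_{\hat uc}^2+N_{\hat cu}^2, \tag{7}$$

where a term with $\hat u$ or $\hat c$ is present only if that vertex was moved. There is nothing to prove if $N'_{uc}=N_{uc}$. In the remaining cases we use the symmetry between $u$ and $c$ when $c\in U$.

- Suppose that $N'_{uc}<N_{uc}$. The minimum $y_u\wedge y_c$ is attained at a lowered vertex, say $u$. It is smaller than $x_c$, so it equals $x_{\hat u}\wedge x_c$. Since $z_{\hat u}>z_u$, we get $N_{\hat uc}\le N'_{uc}<N_{uc}$.
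- Suppose that $N'_{uc}>N_{uc}$ and both $u$ and $c$ were raised, possibly with $u=c$. Then $y_u=\mathit{lo}(z_u)<z_u$, and likewise $y_c<z_c$. Thus $N_{uc}<N'_{uc}<0$.
- Suppose that $N'_{uc}>N_{uc}$ and only one of them, say $u$, was raised. Then $y_c\le x_c$ and $z_{\hat u}<z_u$, so $N_{uc}<N'_{uc}\le N_{\hat uc}$.

This proves (7). Summing over all entries,

$$\|N'\|^2\le\|N\|^2+2\sum_{u\text{ moved}}e_{\hat u}^2\le(1+8\delta^2)\|N\|^2. \tag{8}$$

*Agreeing internally.* While there are $u,v\in L$ with $z_u<z_v$ and $y_u>y_v$, exchange $y_u$ and $y_v$. The process stops, because $\sum_vz_vy_v$ increases at each step. Every label stays in its interval, because before the exchange

$$\mathit{lo}(z_u)\le\mathit{lo}(z_v)\le y_v<y_u\le\mathit{hi}(z_u)\le\mathit{hi}(z_v).$$

By Lemma 2(c), the exchanges do not increase $\|N'\|$. Let $x'$ be the final labeling. Now (5), (6) and (8) give $\Phi(x')-\Phi(x)\le O(\delta)\|N\|^2\le O(\delta)\Phi(x)$.

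*Consistency.* Let $u\prec v$. If both vertices lie in $L$, then $x'_u\le x'_v$ by the exchanges. If only $u$ does, then $x'_u\le\mathit{hi}(z_u)\le x'_v$. If only $v$ does, then $x'_u\le\mathit{lo}(z_v)\le x'_v$. If both are anchors and $x_u>x_v$, then Lemma 2(c) gives

$$D_z(z_u,z_v)\le(\rho_u+\rho_v)/\delta\le\max(\rho_u,\rho_v)/\delta^2,$$

which contradicts $u\prec v$. ∎

### 4.4 Similar Vertices Split in Few Ways

We partition $U$ into *classes*, treating each radius $\rho$ separately. Take an unassigned vertex of radius $\rho$ with the smallest label in $z$, and call this label $\beta$. Form a class $C$ from all unassigned vertices $v$ of radius $\rho$ with $D_z(\beta,z_v)\le\delta\rho$, and repeat. We call $\beta_C=\beta$ the *base* of $C$ and $\rho_C=\rho$ its radius. The bases of two classes of radius $\rho$ are more than $\delta\rho$ apart in $D_z$.

For a class $C$ with $m$ vertices, let $g=\lceil\delta^4m\rceil$ and $b=\lceil m/g\rceil\le\delta^{-4}$. A *split* of $C$ is an ordered partition into *blocks* $A_1,\dots,A_b$ with $|A_j|=g$ for $j<b$.

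**Proposition 5.** *In time $n^{\mathrm{poly}(1/\delta)}$ we can compute, for each class $C$, a set $\Pi_C$ of at most $2^{\mathrm{poly}(1/\delta)}$ splits with the following property. For every labeling $x$ there is a labeling $x'$ with $\Phi(x')\le(1+O(\delta))\Phi(x)$ such that, for every class $C$,*

1. *each value of $x'$ on $C$ is a value of $x$ on $C$, and*
2. *for some split in $\Pi_C$, the labeling $x'$ is constant on each block.*

The sets $\Pi_C$ come from the next lemma, in which we write $R(A)=\sum_{v\in A}R_v$.

**Lemma 4.** *Let $C$ be a class of size $m$. In time $n^{\mathrm{poly}(1/\delta)}$ we can compute a set $\Pi_C$ of at most $2^{\mathrm{poly}(1/\delta)}$ splits such that, for every split $(A_j)$, there is $(A'_j)\in\Pi_C$ with*

$$\|R(A_j)-R(A'_j)\|\le2\delta^6\rho_C\,m\quad\text{for all }j.$$

*Proof.* Let $\eta=\delta^6$, $h=\eta^{-4}$ and $\pi_v=R_v/\rho_C$, so that $\|\pi_v\|\le1$. For $v_1,\dots,v_h\in C$ consider

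$$\Sigma=\frac1m\sum_{v\in C}\pi_v\pi_v^{\top},\qquad\Sigma'=\frac1h\sum_{i=1}^h\pi_{v_i}\pi_{v_i}^{\top}.$$

If the $v_i$ are independent and uniform, then $\mathbb E\|\Sigma-\Sigma'\|^2\le1/h$. By trying all $m^h$ tuples we find one with $\|\Sigma-\Sigma'\|\le\eta^2$.

The *signature* of a split consists of the $hb$ integers

$$\sigma_{ij}=\sum_{v\in A_j}\big\lfloor\langle\pi_{v_i},\pi_v\rangle/\eta^2\big\rfloor,\qquad|\sigma_{ij}|\le m/\eta^2 .$$

We find one split for every attainable signature by dynamic programming: assign the vertices to the blocks one by one, and keep one partial assignment for each combination of block sizes and partial sums. From these splits we put into $\Pi_C$ one for each attainable array $(\lfloor\sigma_{ij}/m\rfloor)_{i,j}$. Thus $|\Pi_C|\le(2\eta^{-2}+1)^{hb}$.

Given a split $(A_j)$, take $(A'_j)\in\Pi_C$ with the same array. Fix $j$ and let $f=(R(A_j)-R(A'_j))/(\rho_Cm)$. The two signatures differ by at most $m$ in each entry, and so do their total rounding errors. Hence $|\langle\pi_{v_i},f\rangle|\le2\eta^2$ for all $i$.

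The definition of $f$ gives $\|f\|^2\le\frac1m\sum_{v\in C}|\langle\pi_v,f\rangle|$. By the Cauchy–Schwarz inequality,

$$\|f\|^4\le f^\top\Sigma f\le f^\top\Sigma'f+\eta^2\|f\|^2\le4\eta^4+\eta^2\|f\|^2 .$$

It follows that $\|f\|\le2\eta$. ∎

*Proof (Proposition 5).* Let $\bar z$ label each vertex with the base of its class, so that $\bar z\le z$. For a labeling $y$ put

$$N(y)=M(y)-M(\bar z),\qquad\bar\Phi(y)=\|R-N(y)\|^2 .$$

Lemma 2(b) and (4) give $\|M(z)-M(\bar z)\|\le8\delta\sqrt{\Phi(y)}$ for every $y$. Consequently

$$(1-8\delta)^2\,\Phi(y)\le\bar\Phi(y)\le(1+8\delta)^2\,\Phi(y),$$

and we may work with $\bar\Phi$ in place of $\Phi$.

Let $\Lambda=\sqrt{\Phi(x)}$. We change $x$ in three steps, each applied to all classes at once, and show that each step adds at most $O(\delta)\Lambda^2$ to $\bar\Phi$. Since $\|N(y)\|\le\|R\|+\sqrt{\bar\Phi(y)}$, every labeling $y$ on the way has $\|N(y)\|=O(\Lambda)$.

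*Step 1: trimming.* Let $a_1\ge\dots\ge a_m$ be the labels of $x$ in a class $C$, and let $p=\lfloor\delta^2m\rfloor$. Lower the $p$ largest labels to $a_{p+1}$, and raise the $p$ smallest to $a_{m-p}$. Call the result $\tilde x$.

The number of labels of $C$ in a half-line can grow only if the half-line already contained at least $m-p$ of them. So this number grows by a factor of at most $\gamma=1/(1-\delta^2)$. Integrating over the half-lines $\{f>t\}$, we obtain

$$\sum_{v\in C}f(\tilde x_v)\le\gamma\sum_{v\in C}f(x_v) \tag{9}$$

for every non-negative function $f$ that is non-decreasing or non-increasing.

The entries of $N(x)$ in $C\times C'$ are $x_u\wedge x_c-\beta_C\wedge\beta_{C'}$. The square of such an entry is the sum of the squares of its positive and negative parts. Each of these two squares is non-negative and monotone in each of the two labels. We apply (9) to the row labels and then to the column labels, which is valid also when $C=C'$. For a column in $T$ one application suffices. This gives $\|N(\tilde x)\|^2\le\gamma^2\|N(x)\|^2$.

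At most a fraction $2\delta^2$ of each class has moved. By (4), the moved vertices have $\sum\rho_v^2=O(\delta^2)\Lambda^2$. So (5) bounds the increase of $\bar\Phi$ by $O(\delta)\Lambda^2$.

*Step 2: forming blocks.* Let $e_C^2=\sum_{v\in C}\|N(\tilde x)_v\|^2$. Let $\ell_C$ be the distance in $D_{\tilde x}$ between the largest and the smallest label of $\tilde x$ on $C$. Each of these two labels is held by more than $\delta^2m$ vertices of $C$. Hence each is held by a vertex $v$ with $\|N(\tilde x)_v\|\le e_C/(\delta\sqrt m)$. Since $\bar z$ is constant on $C$, Lemma 2(c) yields

$$\ell_C\le\frac{2e_C}{\delta\sqrt m}. \tag{10}$$

Sort $C$ by decreasing $\tilde x$ and cut it into a split $(A_j)$ of consecutive blocks. Lower all labels in $A_j$ to their minimum $t_j$, and call the result $y$. At most $g-1\le\delta^4m$ vertices move in each block. By Lemma 2(a), the squared $D_{\tilde x}$-diameters of the blocks sum to at most $\ell_C^2$. Lemma 2(b) and (10) now give

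$$\|M(\tilde x)-M(y)\|^2\le2\sum_C\delta^4|C|\,\ell_C^2\le8\delta^2\|N(\tilde x)\|^2 .$$

By the triangle inequality, $\bar\Phi$ grows by at most $O(\delta)\Lambda^2$.

*Step 3: replacing the split.* In each class take $(A'_j)\in\Pi_C$ as in Lemma 4, and let $x'$ equal $t_j$ on $A'_j$. This labeling has properties 1 and 2. It arises from $y$ by permuting vertices within classes, so

$$\|N(x')\|=\|N(y)\|\qquad\text{and}\qquad D_{x'}=D_y\le D_{\tilde x}.$$

In particular, $\bar\Phi(x')-\bar\Phi(y)=-2\langle R,M(x')-M(y)\rangle$. To bound this inner product, write

$$x'_u\wedge x'_c-y_u\wedge y_c=(x'_u\wedge y_c-y_u\wedge y_c)+(x'_u\wedge x'_c-x'_u\wedge y_c).$$

The second bracket vanishes for $c\in T$, and $R$ is symmetric on $U\times U$. Therefore

$$\langle R,M(x')-M(y)\rangle=\sum_{v\in U}\langle R_v,\psi(x'_v)-\psi(y_v)\rangle,\qquad\psi(t)=r_y(t)+P\,r_{x'}(t),$$

where $P$ sets the coordinates in $T$ to zero. For the labels of a class $C$ we have $\|\psi(t_j)-\psi(t_1)\|\le2\ell_C$. The vectors $R(A'_j)-R(A_j)$ sum to zero, so the contribution of $C$ has absolute value

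$$\Big|\sum_{j=1}^b\big\langle R(A'_j)-R(A_j),\,\psi(t_j)-\psi(t_1)\big\rangle\Big|\le\delta^{-4}\cdot2\delta^6\rho_Cm\cdot2\ell_C\le8\delta\,\rho_C\sqrt m\;e_C .$$

By the Cauchy–Schwarz inequality and (4), the sum over all classes is at most

$$8\delta\Big(\sum_{v\in U}\rho_v^2\Big)^{1/2}\|N(\tilde x)\|=O(\delta)\Lambda^2 .$$

This completes the third step and the proof. ∎

### 4.5 Algorithm for Discovering Near-Optimal Communities

A class $C$ is *active* at a number $\tau$ if $D_z(\beta_C,\tau)\le2\rho_C/\delta^2$. The algorithm makes choices only in the active classes.

**Algorithm outline:** Segment-candidates

1. Compute $z$ with Lemma 3. If $R=0$, let $\mathcal F$ consist of the level sets of $z$ and go to step 4.
2. Compute the radii, the classes and the sets $\Pi_C$.
3. For every value $\tau$ of $z$, add to $\mathcal F$ all sets of the following form. Take every inactive class with $\beta_C>\tau$. From each active class $C$, take any union of blocks of one split in $\Pi_C$.
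4. Add $\emptyset$ and $U$ to $\mathcal F$. Return the best feasible sequence with at most $k$ layers that has $V_i\setminus S\in\mathcal F$ for all $i$.

Step 4 is a dynamic program. For sets $A\subsetneq B$ in $\mathcal F$, let $F_{AB}=E(S\cup B)\setminus E(S\cup A)$. Let $o(A,B,i)$ be the best score of a chain of $i$ layers with decreasing densities that starts at $\emptyset$ and ends with $A,B$. Then $o(\emptyset,B,1)=q(F_{\emptyset B})$, the other entries with $i=1$ are infinite, and

$$o(A,B,i)=q(F_{AB})+\min\{o(A',A,i-1): A'\in\mathcal F,\ A'\subsetneq A,\ d(F_{A'A})>d(F_{AB})\}.$$

The answer is the smallest $o(A,U,i)$ with $i\le\min(k,n)$.

*Proof (Theorem 1).* We first bound the running time. Fix $\tau$ and a radius $\rho$. The bases of the active classes of this radius lie within $4\rho/\delta^2$ of each other, and consecutive ones are more than $\delta\rho$ apart. By Lemma 2(a), there are at most $1+16\delta^{-6}$ of them. So $O(\delta^{-6}\log n)$ classes are active at $\tau$. Each offers at most $2^{\delta^{-4}}|\Pi_C|=2^{\mathrm{poly}(1/\delta)}$ choices.

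There are at most $n$ values of $\tau$, so $|\mathcal F|\le n^{\mathrm{poly}(1/\delta)}$, and the whole algorithm takes time $n^{\mathrm{poly}(1/\delta)}$. Distances are compared through their squares, so all arithmetic is rational.

We now bound the score. The case $R=0$ was settled by (3). Otherwise, take the labeling of an optimal sequence. Apply Proposition 4 to obtain a consistent labeling $x$, and then Proposition 5 to obtain $x'$. The labeling $x'$ has at most $k$ values, and $\Phi(x')\le(1+O(\delta))\,2\,\mathit{opt}_k$. We claim that its level sets belong to $\mathcal F$.

Let $\lambda$ be a value of $x'$, and hence of $x$. Let $A=\{v\in U:x_v\ge\lambda\}$ and $A'=\{v\in U:x'_v\ge\lambda\}$. For $v\in U$, let $\tau_v\ge z_v$ be the largest value of $z$ that $v$ reaches. Choose $u\in A$ with the smallest $\tau_u$, and set $\tau=\tau_u$. Consider a vertex $v$ that does not reach $\tau$.

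- If $z_v<\tau$, then $\tau_v<\tau$. By the choice of $u$, we have $v\notin A$.
- If $z_v>\tau$, then $u$ does not reach $z_v$. Since $z_u\le\tau<z_v$, the vertex $v$ does not reach $z_u$. Thus $u\prec v$, and consistency gives $v\in A$.

Let $C$ be a class that is inactive at $\tau$. Its members have $D_z(\beta_C,z_v)\le\delta\rho_C$. Hence none of them reaches $\tau$, and all their labels $z_v$ lie on the same side of $\tau$ as $\beta_C$. So $C\subseteq A$ if $\beta_C>\tau$, and $C\cap A=\emptyset$ otherwise. By property 1 of Proposition 5, the same holds for $A'$. By property 2, $A'$ meets each active class $C$ in a union of blocks of a split in $\Pi_C$. Therefore $A'\in\mathcal F$, as claimed.

Lemma 1 turns $x'$ into a feasible sequence that is available in step 4 and has a score of at most $(1+O(\delta))\,\mathit{opt}_k$. A sufficiently small $\delta=\Theta(\epsilon)$ completes the proof. ∎

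### 4.6 Hardness of Discovering Nested Communities

It remains to prove Proposition 1. We borrow from the SparseNbhd reduction of [17] the device of equalizing the weighted degrees with an extra vertex. Adding the same constant to all pairs affects neither the scores nor the constraints, so we are free to use negative weights.

*Proof (Proposition 1).* We reduce from Clique. Let $H$ be a graph on a set $X$ of $h$ vertices, and let $2\le\kappa\le h$ be the required clique size. Set $V=X\cup\{s,s'\}$, with the following weights.

- The edges of $H$ have weight $2$.
- The non-edges of $H$ and the pairs $vs$ with $v\in X$ have weight $-h^2$.
- For $v\in X$, the weight $w(vs')$ makes the weighted degree of $v$ equal to $\kappa-2$.
- The weight $w(ss')$ makes $w(E(V))=0$.

For $Y\subseteq X$, the pairs that meet $Y$ have total weight

$$(\kappa-2)|Y|-w(E(Y)). \tag{11}$$

If $Y$ is not a clique, then $w(E(Y))<0$ and (11) is positive. If $Y$ is a clique, then (11) equals $|Y|(\kappa-1-|Y|)$. So (11) is negative exactly when $Y$ is a clique with at least $\kappa$ vertices.

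*Claims 1 and 2.* Let $S=\{s\}$. The total weight is zero, so a feasible sequence with at least two layers has $w(E(V_1))>0$. A set that contains $s$ but not $s'$ has non-positive weight. Hence $V_1=V\setminus Y$ for some $Y\subseteq X$ for which (11) is negative. Conversely, every such $Y$ gives the feasible sequence $S,V\setminus Y,V$. This proves claim 2.

The single layer has score $Q=\sum_ew(e)^2$. If $H$ has no $\kappa$-clique, then $\mathit{opt}_k=Q$. Otherwise, (1) with $t=0$ shows that the two-layer sequence above has score

$$Q-\frac{w(E_1)^2}{|E_1|}-\frac{w(E_2)^2}{|E_2|}\le Q-n^{-2}.$$

Since $Q$ is polynomial in $n$, an approximation with an inverse polynomial $\epsilon$ separates the two cases. This proves claim 1.

*Claim 3.* Start from an instance of Clique with $h_0$ vertices. Add $m\ge h_0$ vertices adjacent to everything, increase the required clique size by $m$, and apply the construction above. Let $S=\{s,s'\}$ and $\Gamma=1+\sum_e|w(e)|$.

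Now add a set $Z$ of $m$ further vertices. A new pair has weight $\Gamma$ if it lies inside $Z\cup S$, and weight $0$ otherwise. Finally, reset $w(ss')$ so that the total weight is zero again. The pair $ss'$ belongs to no layer, and $n=\Theta(m)$.

A sequence $S,V\setminus Y,V$ satisfies the modified constraint exactly when the pairs meeting $Y$ have negative total weight. By the choice of $\Gamma$, this fails if $Y$ meets $Z$. By (11), it therefore holds exactly when $Y\subseteq X$ is a clique of at least the required size.

If there is no such clique, only the single layer is allowed. It contains at least $\binom m2$ pairs of weight $\Gamma$ and at least $\binom m2$ pairs of weight $0$. So its score is $\Omega(m^2\Gamma^2)$.

If there is such a clique $Y$, then $|X\setminus Y|\le h_0$. Apply (1) with $t=\Gamma$ to the first layer and with $t=0$ to the second. In the first layer, only the pairs meeting $X\setminus Y$ contribute, each at most $4\Gamma^2$. The second layer contributes at most $\Gamma^2$. So the score is at most $(4h_0n+1)\Gamma^2$.

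The two cases differ by a factor of $\Omega(m/h_0)$. For $m=h_0^{\lceil2/\alpha\rceil}$ and large $h_0$, this exceeds $n^{1-\alpha}$. ∎

## 5 Related Work

**Nested communities.** The problem and its solution for a fixed order are due to Tatti and Gionis [17], who combine isotonic regression [2] with sequence segmentation [4, 10]. Their order is the peeling order analyzed by Charikar for the densest subgraph [5]. Our Lemma 1 and step 4 extend their segmentation from the prefixes of an order to an arbitrary family of sets. Tatti [15] uses similar scores to find bands in an adjacency matrix, again with a heuristic order. The density-friendly decomposition [16] also produces nested subgraphs, and it can be computed exactly. It measures density per vertex rather than per pair, so it solves a different problem.

**Fitting structured matrices.** Up to a reflection of the values, the off-diagonal entries of $M(x)$ form an ultrametric whose tree is a caterpillar. Algorithms for fitting general ultrametrics, such as those of Ailon and Charikar [1], need not return a caterpillar. Approximation schemes are known for dense minimization problems with a fixed number of labels [13] and for binary matrix approximation of fixed rank [3, 8]. In our problem the labels are real numbers to be chosen, and their number may grow with $n$. For $k$-means, unbounded $k$ can be handled in doubling metrics [6], but there the points are assigned independently once the centers are known. Here each cost depends on two labels.

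**Techniques.** Several of our steps adapt known ideas. The rounding in Lemma 3 is of the kind used for integer programs with two variables per inequality [12]. Grouping points at a precision proportional to their cost in a constant-factor solution comes from coresets for clustering [11]. The blocks of Proposition 5 are a form of linear grouping [7]. Lemma 4 uses Maurey's sampling argument [14] and is in the spirit of weak regularity [9].

We know of no earlier approximation guarantee or hardness proof for Problem 1. The main new ingredients are Propositions 4 and 5, which together give one polynomial family of communities that is near-optimal for every $k$.

## 6 Concluding Remarks

We showed that discovering nested communities is strongly NP-hard and admits a polynomial-time approximation scheme, with the number of communities given in the input. We also showed that the peeling order can lose a linear factor, whereas a single efficiently computable order loses only $5+\epsilon$ for all $k$.

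The scheme is a theoretical result. Our analysis gives an exponent of $O(\epsilon^{-34}\log(2/\epsilon))$, and we have not implemented it. The order with factor 13 is much simpler, since it needs only one linear program. Two questions remain open: whether a running time of the form $f(\epsilon)\,n^{O(1)}$ is possible, and whether a constant factor can be reached in time nearly linear in the number of edges.
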